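# An Exact Jacobian Criterion for Stationary Sequences of D-Gap Functions to Be Minimizing

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a variational inequality given by a closed convex set in $\mathbb R^n$ and a locally Lipschitz function. We determine the closed sets of matrices with the following property: for every such function, a stationary sequence of the D-gap function is minimizing whenever the transposed generalized Jacobians along it lie in the set. The criterion is an injectivity property of Robinson's normal maps. It is independent of the parameters of the D-gap function, and it assumes neither bounded Jacobians nor bounded function values. For compact sets of matrices it reduces to coherent orientation on polyhedra, and to nonsingularity together with positive semidefiniteness on smooth strictly convex compact bodies. The corresponding theorem of Ng and Tan follows. In their converse theorem, we replace boundedness of the Jacobians by a sharp growth condition.

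**Keywords** Variational inequality problems · D-gap functions · Stationary sequences · Minimizing sequences · Normal maps

## 1 Introduction

Let $P\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. The variational inequality problem VIP$(F,P)$ asks for a point $x^*\in P$ with

$$F(x^*)^T(x-x^*)\ge0,\qquad\forall x\in P.$$

Fix $\beta>\alpha>0$. The regularized gap functions [1, 2] and the D-gap function [3, 4] are

$$f_\gamma(\tau):=\max_{x\in P}\{F(\tau)^T(\tau-x)-\gamma\psi(\tau-x)\},\qquad g=g_{\alpha\beta}:=f_\alpha-f_\beta. \tag{1}$$

Here $\psi:\mathbb R^n\to[0,+\infty)$ is continuously differentiable, $\psi(0)=0$, and there are $\zeta,K>0$ such that, for all $u,v$,

$$\psi(v)\ge\psi(u)+\nabla\psi(u)^T(v-u)+\zeta\|v-u\|^2,\qquad \|\nabla\psi(v)-\nabla\psi(u)\|\le K\|v-u\|. \tag{2}$$

The functions $\psi(\tau-x)$ are precisely the generalized distance functions of Ng and Tan [5, Lemma 2.1]. The function $g$ is nonnegative, and its zeros are the solutions of VIP$(F,P)$ [4]. We write $\pi_\gamma(\tau)$ for the maximizer in (1), and put $d(\tau):=\pi_\beta(\tau)-\pi_\alpha(\tau)$ and $g_{\inf}:=\inf g$. The symbol $\nabla F$ denotes the *transposed* Jacobian, and $\partial F$ denotes the transposed Clarke generalized Jacobian.

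A sequence $(\tau_k)$ is *stationary* if $\operatorname{dist}(0,\partial g(\tau_k))\to0$, where $\partial g$ is the Clarke generalized gradient. It is *minimizing* if $g(\tau_k)\to g_{\inf}$. Extending work of Fukushima and Pang [6], Ng and Tan [5, Theorem 1.1] proved that a stationary sequence is minimizing if both $\bigcup_k\partial F(\tau_k)$ and $(g(\tau_k))$ are bounded and one of the following holds:

(H1) $d(\tau_k)\to0$.

(H2) For each $\mu>g_{\inf}$ there are $r>0$ and a positive function $\delta$ on $(0,+\infty)$, with $\liminf_{t\to t^*}\delta(t)>0$ for all $t^*>0$, such that $d(\tau_k)^T\eta\, d(\tau_k)\ge\delta(g(\tau_k)-\mu)\|d(\tau_k)\|^r$ whenever $\eta\in\partial F(\tau_k)$ and $g(\tau_k)>\mu$.

More recently, Li, Meng and Yang [7] obtained a Kurdyka–Łojasiewicz inequality with exponent $1/2$ under the related condition $d(\tau)^T\nabla F(\tau)d(\tau)\ge\mu\|d(\tau)\|^2$, $\mu>0$. A single stationary point is known to be a solution if the Jacobian is positive definite [4], or if $P$ is a box and the Jacobian has positive principal minors [8, 9]. Necessary and sufficient tests for a given stationary point appear in [8], [10, Theorem 10.3.4] and [11, Theorem 4.3]. Those tests involve the point and the value of $F$ there, and they do not address unbounded sequences.

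We determine exactly which information on the Jacobians makes stationary sequences minimizing. Let $\Pi$ be the Euclidean projection onto $P$. The *normal map* [12] of an $n\times n$ matrix $A$ is

$$A_P(z):=A\Pi(z)+z-\Pi(z).$$

**Definition 1.1** A nonempty closed set $\mathcal A$ of $n\times n$ matrices is *$P$-regular* if the following two conditions hold.

(R1) $A_P$ is injective for each $A\in\mathcal A$.

(R2) If $A_k\in\mathcal A$, $\ \|\Pi(z_k)\|+\|z_k'-z_k\|\to+\infty$ and $(A_k)_P(z_k')-(A_k)_P(z_k)\to0$, then $z_k'-z_k\to0$.

A matrix $A$ is $P$-regular if $\{A\}$ is.

The definition does not involve $\alpha$, $\beta$ or $\psi$. Our main result is as follows.

**Theorem 1.1** *For a nonempty closed set $\mathcal A$ of matrices, the following are equivalent.*

(a) *For every locally Lipschitz $F$, every stationary sequence $(\tau_k)$ of $g$ with*

$$\partial F(\tau_k)\subset\mathcal A\quad\text{for all }k \tag{3}$$

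*satisfies $g(\tau_k)\to0$, and hence is minimizing.*

(b) *For every $C^\infty$ function $F$ such that* VIP$(F,P)$ *has a solution, every stationary sequence of $g$ satisfying* (3) *is minimizing.*

(c) *$\mathcal A$ is $P$-regular.*

*If $\mathcal A$ is $P$-regular and bounded, then* (a) *remains true when* (3) *is weakened to*

$$\max_{\eta\in\partial F(\tau_k)}\operatorname{dist}\big(\eta\,d(\tau_k),\ \mathcal A\,d(\tau_k)\big)\to0. \tag{4}$$

The last assertion contains [5, Theorem 1.1], for which positive definite matrices suffice (Remark 5.1). Corollary 5.1 gives the optimal rate in (a).

To make the criterion explicit, we use the following terms. For a nonempty face $S$ of a polyhedron $P$, let $V_S$ be the subspace parallel to $S$, let $E_S$ be the orthogonal projector onto $V_S$, and put

$$A[S]:=AE_S+I-E_S.$$

Following [12], $A$ is *coherently oriented* on $P$ if all the determinants $\det A[S]$ have the same nonzero sign. A closed convex set is *strictly convex* if its boundary contains no nondegenerate segment. It is *smooth* if it has nonempty interior and a unique supporting hyperplane at each boundary point. Positive (semi)definite matrices need not be symmetric.

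**Theorem 1.2** *Let $\mathcal A$ be a nonempty closed set of matrices.*

(i) *Let $P$ be a polyhedron. If every $A\in\mathcal A$ is coherently oriented on $P$ and $\kappa:=\sup_{A\in\mathcal A,\,S}\|A[S]^{-1}\|<+\infty$, then $\mathcal A$ is $P$-regular. The converse holds if $P$ is also a cone. For any polyhedron, a bounded $\mathcal A$ is $P$-regular if and only if all its members are coherently oriented.*

(ii) *Let $P=P_1\times\dots\times P_m$ with each $P_i\subset\mathbb R^{n_i}$ compact and strictly convex, and let $\mathcal A$ be bounded. Then $\mathcal A$ is $P$-regular if, for every $A\in\mathcal A$ and $d\ne0$, there is a block $i$ with*

$$d_i\ne0,\qquad(Ad)_i\ne0,\qquad d_i^T(Ad)_i\ge0. \tag{5}$$

*The converse holds if each $P_i$ is also smooth.*

(iii) *Let $n\ge2$. Every nonsingular positive semidefinite matrix is $P$-regular if and only if either $P=\mathbb R^n$ or $P$ is compact and strictly convex.*

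Thus skew-symmetric Jacobians, for which the quadratic form in (H2) vanishes identically, are admissible on a ball whenever they are nonsingular. On a triangle, an admissible Jacobian may have only negative eigenvalues (Example 5.1). For two large classes of sets, regularity is necessary even if only affine problems are considered.

**Theorem 1.3** *Let $P$ be either compact or a polyhedron containing no line, and let $\mathcal A$ be nonempty and compact. Then* (a)–(c) *are equivalent to*

(d) *for all $A\in\mathcal A$ and $q\in\mathbb R^n$, every stationary sequence of the D-gap function of $F(x)=A^Tx+q$ is minimizing.*

The transposition is essential. Example 5.3 gives a compact convex set in $\mathbb R^3$ and an affine problem that is uniquely solvable for every $q$, although for some $q$ its D-gap function has a stationary point that is not a solution.

Our last theorem concerns the opposite implication. It was proved in [5, Theorem 1.2] for bounded $(\eta_k)$ and $(L_k)$, respectively.

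**Theorem 1.4** *Let $F$ be locally Lipschitz and let $(\tau_k)$ be a minimizing sequence of $g$. Then $(\tau_k)$ is stationary in each of the following cases.*

(i) *$g_{\inf}=0$, and $\|\eta_k\|^2g(\tau_k)\to0$ for some $\eta_k\in\partial F(\tau_k)$.*

(ii) *$\partial F$ is uniformly upper semicontinuous near $(\tau_k)$, and $L_k^2\,(g(\tau_k)-g_{\inf})\to0$, where $L_k:=\max\{\|\eta\|:\eta\in\partial F(\tau_k)\}$.*

*In neither case can convergence to zero be replaced by boundedness.*

Section 2 lists the known results that we use. Section 3 deals with regular sets of matrices and proves Theorem 1.2. In Sect. 4 we show that the generalized gradients of $g$ are increments of normal maps, and that every increment arises in this way. Section 5 contains the remaining proofs and the examples.

## 2 Notations and Preliminary Results

Matrices carry the operator norm, and $\overline B$ is the closed unit ball of the matrix space. As in [5], $\partial F$ is *uniformly upper semicontinuous near* $(\tau_k)$ if for each $\varepsilon>0$ there is $\delta>0$ such that $\partial F(y)\subset\partial F(\tau_k)+\varepsilon\overline B$ whenever $k$ is large and $\|y-\tau_k\|\le\delta$.

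Let $N_P(x)$ be the normal cone of $P$ at $x$. Each $z\in\mathbb R^n$ has a unique decomposition $z=x+\nu$ with $x\in P$ and $\nu\in N_P(x)$, and then $x=\Pi(z)$. For two points $z=x+\nu$ and $z'=x'+\nu'$ decomposed in this way, put $d:=x'-x$ and $w:=\nu'-\nu$. Since $N_P$ is monotone,

$$d^Tw\ge0,\qquad\|d\|^2+\|w\|^2\le\|z'-z\|^2,\qquad A_P(z')-A_P(z)=Ad+w. \tag{6}$$

If $F(x)=Jx+q$, then $x\mapsto x-F(x)$ is a homeomorphism from the solution set of VIP$(F,P)$ onto $\{z:J_P(z)=-q\}$, with inverse $\Pi$.

By (2) and $\nabla\psi(0)=0$, the map $\nabla\psi$ is strongly monotone with modulus $2\zeta$, and

$$2\zeta\|u\|\le\|\nabla\psi(u)\|\le K\|u\|,\qquad \zeta\|u\|^2\le\psi(u)\le\frac{\|\nabla\psi(u)\|^2}{4\zeta}. \tag{7}$$

Parts (i) and (ii) of the first lemma are due to Robinson [12]; for (iii) see [10, Sect. 4.1]. The second lemma is the mountain pass theorem without a compactness condition [13, Theorem 2.2].

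**Lemma 2.1** *Let $P$ be a polyhedron.*

(i) *$\mathbb R^n$ is a union of $n$-dimensional polyhedra, one for each nonempty face $S$, on which $\Pi$ is affine with linear part $E_S$. On the same polyhedron $A_P$ has linear part $A[S]$.*

(ii) *$A_P$ is a homeomorphism of $\mathbb R^n$ if and only if $A$ is coherently oriented on $P$.*

(iii) *Let $\bar\nu\in N_P(\bar x)$, and let $C$ be the intersection of $\bar\nu^\perp$ with the tangent cone of $P$ at $\bar x$. For all small $h$, the vector $\Pi(\bar x+\bar\nu+h)-\bar x$ is the projection of $h$ onto $C$.*

**Lemma 2.2** *Let $\theta:\mathbb R^n\to\mathbb R$ be continuously differentiable, with $\theta(x^0)=\theta(x^1)=0$. Suppose that $\theta>0$ on a sphere centered at $x^0$ of radius less than $\|x^1-x^0\|$. Then there is a sequence $(\tau_k)$ such that $\nabla\theta(\tau_k)\to0$ and $\theta(\tau_k)$ has a positive limit.*

## 3 Regular Sets of Matrices

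Clearly $\mathcal A$ is $P$-regular if there is $\kappa<+\infty$ such that

$$\|z'-z\|\le\kappa\|A_P(z')-A_P(z)\|,\qquad\forall A\in\mathcal A,\ \forall z,z'\in\mathbb R^n. \tag{8}$$

**Proposition 3.1** *Let $\mathcal A$ be a nonempty closed set of matrices.*

(i) *If $\mathcal A$ is bounded and consists of positive definite matrices, then* (8) *holds for some $\kappa$.*

(ii) *If $P$ is a cone, then $\mathcal A$ is $P$-regular if and only if* (8) *holds for some $\kappa$.*

(iii) *If $P$ and $\mathcal A$ are bounded, then $\mathcal A$ is $P$-regular if and only if* (R1) *holds.*

*Proof* With the notation of (6), put $\xi:=Ad+w$. Then

$$z'-z=\xi+(I-A)d. \tag{9}$$

In case (i) there is $\lambda>0$, independent of $A\in\mathcal A$, such that $\lambda\|d\|^2\le d^TAd\le d^T\xi$. Hence $\|d\|\le\|\xi\|/\lambda$, and (9) gives (8).

In case (ii), suppose that (8) fails for every $\kappa$. Choose $A_k\in\mathcal A$ and $z_k\ne z_k'$ with $\|\xi_k\|\le k^{-2}\|z_k'-z_k\|$. The normal maps are positively homogeneous, so we may rescale to obtain $\|z_k'-z_k\|=k$. This violates (R2).

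In case (iii), (9) shows that $\|\Pi(z)\|+\|z'-z\|$ is bounded when $\xi$ is bounded. Thus (R2) holds vacuously. □

*Proof of Theorem 1.2* (i) Under the stated conditions, Lemma 2.1 shows that each $A_P$ has a continuous piecewise affine inverse on $\mathbb R^n$ with linear parts $A[S]^{-1}$. This inverse is $\kappa$-Lipschitz, so (8) holds. If $\mathcal A$ is compact and its members are coherently oriented, then $\kappa$ is automatically finite.

Conversely, let $A_P$ be injective. By invariance of domain it is a homeomorphism onto an open set. That set is also closed, being a finite union of polyhedra. Hence $A_P$ is a homeomorphism of $\mathbb R^n$, and $A$ is coherently oriented. If $P$ is a cone and $\mathcal A$ is $P$-regular, we apply Proposition 3.1(ii) inside each polyhedron of Lemma 2.1(i) and obtain a uniform bound on $\|A[S]^{-1}\|$.

(ii) By Proposition 3.1(iii), only (R1) is at issue. Suppose that $A_P(z)=A_P(z')$ with $z\ne z'$. Then $w=-Ad$, and so $d\ne0$. Take $i$ as in (5). We have $d_i\ne0$, $w_i\ne0$ and

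$$0\ge d_i^Tw_i=\nu_i'^T(x_i'-x_i)+\nu_i^T(x_i-x_i').$$

Both terms on the right are nonnegative. At least one of $\nu_i,\nu_i'$ is nonzero, and strict convexity makes the corresponding term positive. This is a contradiction.

Now let the $P_i$ be smooth, and suppose that some $A\in\mathcal A$ and $d\ne0$ violate (5) for every $i$. Put $w:=-Ad$. If $w_i=0$, let $x_i'$ be an interior point of $P_i$. If $w_i\ne0$, let $x_i'$ maximize $w_i^Tx_i$ over $P_i$. In the latter case the tangent cone at $x_i'$ is $\{y:w_i^Ty\le0\}$, and either $d_i=0$ or $w_i^Td_i>0$. In all cases, $x_i'-td_i\in P_i$ for small $t>0$. The distinct points $x'-td$ and $x'+tw$ then have the same image under $A_P$.

(iii) If $P=\mathbb R^n$, then $A_P=A$, and (8) holds for each nonsingular $A$. If $P$ is compact and strictly convex, we apply (ii) with $m=1$.

For the converse, associate with orthonormal vectors $e,\nu$ the matrix $R$ that satisfies $Re=\nu$ and $R\nu=-e$ and is the identity on $\{e,\nu\}^\perp$. It is nonsingular and positive semidefinite.

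Suppose that the boundary of $P$ contains a segment $[x,x+\ell e]$, where $\ell>0$ and $\|e\|=1$. A unit normal $\nu$ at its midpoint is orthogonal to $e$ and belongs to $N_P(x)$. Then $R_P(x+\ell e)=Rx+\ell\nu=R_P(x+\ell\nu)$, so (R1) fails.

Suppose finally that $P$ is unbounded and $P\ne\mathbb R^n$. Its boundary is unbounded. Otherwise $P$ would contain the exterior of a large ball, which is connected, and convexity would give $P=\mathbb R^n$. Choose boundary points $x_k$ with $\|x_k\|\to+\infty$ and unit vectors $\nu_k\in N_P(x_k)$ such that $x_k/\|x_k\|\to e$ and $\nu_k\to\nu$. Then $e$ is a recession direction of $P$, so $\nu^Te\le0$. Also $\nu_k^T(x_k-x_1)\ge0$, so $\nu^Te\ge0$. Thus $e,\nu$ are orthonormal, and

$$R_P(x_k+e)-R_P(x_k+\nu_k)=\nu-\nu_k\to0,\qquad e-\nu_k\to e-\nu\ne0.$$

Hence (R2) fails. □

## 4 D-Gap Function

We treat the value of $F$ as an independent variable $p$. Let $\pi_\gamma(\tau,p)$ and $\Gamma(\tau,p)$ be the maximizer and the difference of maxima obtained from (1) on replacing $F(\tau)$ by $p$. Thus $g(\tau)=\Gamma(\tau,F(\tau))$. The point $\pi_\gamma\in P$ is characterized by

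$$\nu_\gamma:=\gamma\nabla\psi(\tau-\pi_\gamma)-p\in N_P(\pi_\gamma). \tag{10}$$

We introduce the following functions of $(\tau,p)$:

$$z_\gamma:=\pi_\gamma+\nu_\gamma,\qquad d:=\pi_\beta-\pi_\alpha,\qquad w:=\nu_\beta-\nu_\alpha.$$

Then $\Pi(z_\gamma)=\pi_\gamma$, and (6) applies to $(z,z')=(z_\alpha,z_\beta)$. When only the argument $\tau$ is shown, $p=F(\tau)$ is understood.

**Lemma 4.1** *The maps $\pi_\gamma$ and $z_\gamma$ are Lipschitz in $(\tau,p)$. The function $\Gamma$ is differentiable, and its gradient $(\nabla_\tau\Gamma,\nabla_p\Gamma)=(w,d)$ is Lipschitz. Moreover,*

$$\partial g(\tau)=\partial F(\tau)d(\tau)+w(\tau)=\{A_P(z_\beta(\tau))-A_P(z_\alpha(\tau)):A\in\partial F(\tau)\}. \tag{11}$$

*Proof* As in [5, Proposition 2.3], the monotonicity of $N_P$, (10) and (2) give

$$2\gamma\zeta\|\pi_\gamma(\tau',p')-\pi_\gamma(\tau,p)\|\le\gamma K\|\tau'-\tau\|+\|p'-p\|.$$

Hence $\pi_\gamma,\nu_\gamma,z_\gamma,d,w$ are Lipschitz. The maximizer is unique and continuous, so the maximum in (1) is differentiable in $(\tau,p)$, with gradient $(-\nu_\gamma,\tau-\pi_\gamma)$. Subtraction gives $\nabla\Gamma=(w,d)$. The first equality in (11), which is [5, Theorem 4.1], now follows from the chain rule [14, Theorem 2.6.6]. The second follows from (6). □

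The next proposition recasts the estimates of [5, Lemma 2.3 and Proposition 2.2] in terms of $z_\beta-z_\alpha$.

**Proposition 4.1** *There are $c_1,c_2,c_3>0$, depending only on $\alpha,\beta,\zeta,K$, such that for all $(\tau,p)$,*

$$c_1\|z_\beta-z_\alpha\|^2\le\Gamma(\tau,p)\le c_2\|z_\beta-z_\alpha\|^2,\qquad\|\tau-\pi_\alpha\|\le c_3\|z_\beta-z_\alpha\|. \tag{12}$$

*One may take $c_2=(1+\beta^2K^2)/(4\zeta(\beta-\alpha))$.*

*Proof* Put $u:=\tau-\pi_\alpha$ and $v:=\tau-\pi_\beta$. Then $d=u-v$ and $w=\beta\nabla\psi(v)-\alpha\nabla\psi(u)$. Testing each of the two maxima at the maximizer of the other gives

$$(\beta-\alpha)\psi(v)\le\Gamma(\tau,p)\le(\beta-\alpha)\psi(u). \tag{13}$$

Since $(\beta-\alpha)\nabla\psi(u)=w+\beta(\nabla\psi(u)-\nabla\psi(v))$, it follows from (6) that

$$(\beta-\alpha)\|\nabla\psi(u)\|\le\|w\|+\beta K\|d\|\le(1+\beta^2K^2)^{1/2}\|z_\beta-z_\alpha\|.$$

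Together with (7) and (13), this proves both upper bounds in (12).

Next, $w=(\beta-\alpha)\nabla\psi(v)-\alpha(\nabla\psi(u)-\nabla\psi(v))$. Therefore

$$0\le d^Tw\le(\beta-\alpha)K\|v\|\|d\|-2\alpha\zeta\|d\|^2,\qquad\|w\|\le(\beta-\alpha)K\|v\|+\alpha K\|d\|.$$

Thus $\|d\|$, $\|w\|$ and $\|z_\beta-z_\alpha\|=\|d+w\|$ are at most constant multiples of $\|v\|$. The lower bound follows from $\Gamma\ge(\beta-\alpha)\zeta\|v\|^2$. □

We say that $(\tau,p)$ *realizes* the ordered pair $(z,z')$ if $z_\alpha(\tau,p)=z$ and $z_\beta(\tau,p)=z'$. The next result is the key to necessity. Its second part will let us realize infinitely many pairs with a single function $F$.

**Proposition 4.2**

(i) *Every pair $(z,z')$ is realized by some $(\tau,p)$.*

(ii) *Let $(\tau_k,p_k)$ realize $(z_k,z_k')$, and let $(\tau_k',p_k')$ realize the reversed pair $(z_k',z_k)$. If $(\tau_k)$ and $(\tau_k')$ are both bounded, then so is $\|\Pi(z_k)\|+\|z_k'-z_k\|$.*

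*Proof* (i) Decompose $z=x+\nu$ and $z'=x'+\nu'$ as in Sect. 2, and set

$$\theta(\tau):=\beta\psi(\tau-x')-\alpha\psi(\tau-x)-(\nu'-\nu)^T\tau.$$

By (2) and (7),

$$\psi(\tau-x)\le\psi(\tau-x')+K\|\tau-x'\|\|x'-x\|+\tfrac K2\|x'-x\|^2.$$

Hence $\theta(\tau)\ge(\beta-\alpha)\zeta\|\tau-x'\|^2-C(1+\|\tau\|)$ for some $C$, and $\theta$ has a minimizer $\tau$. As $\nabla\theta(\tau)=0$, we may define

$$p:=\alpha\nabla\psi(\tau-x)-\nu=\beta\nabla\psi(\tau-x')-\nu'.$$

By (10), $\pi_\alpha=x$, $\nu_\alpha=\nu$, $\pi_\beta=x'$ and $\nu_\beta=\nu'$.

(ii) Let $x_k,x_k',d_k,w_k$ be associated with $(z_k,z_k')$ as in (6), and put $a_k:=\nabla\psi(-x_k)$ and $a_k':=\nabla\psi(-x_k')$. Since $\nabla\psi$ is Lipschitz and $\tau_k,\tau_k'$ are bounded, (10) gives

$$\beta a_k'-\alpha a_k=w_k+O(1),\qquad\beta a_k-\alpha a_k'=-w_k+O(1). \tag{14}$$

Subtracting, we get $(\alpha+\beta)(a_k'-a_k)=2w_k+O(1)$. Take the inner product with $d_k$. Since $d_k^T(a_k'-a_k)\le-2\zeta\|d_k\|^2$ and $d_k^Tw_k\ge0$, the sequence $(d_k)$ is bounded. Consequently $a_k'-a_k$, $w_k$ and $z_k'-z_k$ are bounded. The first relation in (14) now shows that $(\beta-\alpha)a_k$ is bounded. By (7), so is $x_k=\Pi(z_k)$. □

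## 5 Minimizing and Stationary Sequences of the D-Gap Function

*Proof of Theorem 1.1* The implication (a)⇒(b) is immediate.

We prove (c)⇒(a) together with the last assertion. Let $(\tau_k)$ be stationary, and put $z_k:=z_\alpha(\tau_k)$ and $z_k':=z_\beta(\tau_k)$. Under either (3) or (4), formula (11) yields $A_k\in\mathcal A$ such that

$$(A_k)_P(z_k')-(A_k)_P(z_k)=A_kd(\tau_k)+w(\tau_k)\to0. \tag{15}$$

Under (3) we take $A_k\in\partial F(\tau_k)$. By (12), it suffices to show that $z_k'-z_k\to0$. If this fails, we pass to a subsequence along which $\|z_k'-z_k\|\ge\varepsilon>0$ and either $\tau_k\to\tau$ or $\|\tau_k\|\to+\infty$.

In the first case $(A_k)$ is bounded, because $F$ is locally Lipschitz or because $\mathcal A$ is bounded. Let $A\in\mathcal A$ be a cluster point. By continuity and (15), $A_P(z_\beta(\tau))=A_P(z_\alpha(\tau))$, while $\|z_\beta(\tau)-z_\alpha(\tau)\|\ge\varepsilon$. This contradicts (R1).

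In the second case (12) gives $\|\Pi(z_k)\|+c_3\|z_k'-z_k\|\ge\|\tau_k\|\to+\infty$, and (15) contradicts (R2).

It remains to prove (b)⇒(c). Let $\chi$ be a $C^\infty$ function that equals $1$ near $0$ and vanishes outside the unit ball. We begin with a construction.

Given $A\in\mathcal A$ and $z\ne z'$, let $(\tau,p)$ realize $(z,z')$. Then $\Gamma(\tau,p)>0$ by (12), so the point $x^*:=\Pi(z)=\pi_\alpha(\tau,p)$ differs from $\tau$ by (13). For $0<r<\|x^*-\tau\|$, define

$$F(x):=\chi\big((x-\tau)/r\big)\big(p+A^T(x-\tau)\big).$$

Since $F(x^*)=0$, the point $x^*$ solves VIP$(F,P)$, and $g_{\inf}=0$. Moreover,

$$\nabla F(\tau)=A,\qquad\nabla g(\tau)=A_P(z')-A_P(z),\qquad g(\tau)\ge c_1\|z'-z\|^2. \tag{16}$$

If (R1) fails, this construction gives a constant sequence that violates (b).

Suppose that (R2) fails for $A_k,z_k,z_k'$. Passing to a subsequence, we may assume that $\|z_k'-z_k\|\ge\varepsilon>0$. Realize both $(z_k,z_k')$ and $(z_k',z_k)$. By Proposition 4.2(ii), at least one of the two resulting sequences of points $\tau$ is unbounded. After interchanging $z_k$ and $z_k'$ if necessary, we may therefore assume that $(\tau_k,p_k)$ realizes $(z_k,z_k')$ and that $(\tau_k)$ is unbounded.

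Fix $x^*\in P$, and pass to a subsequence with $\|\tau_1\|\ge\|x^*\|+3$ and $\|\tau_{k+1}\|\ge\|\tau_k\|+3$. The terms of

$$F(x):=\sum_k\chi(x-\tau_k)\big(p_k+A_k^T(x-\tau_k)\big)$$

have disjoint supports, and the sum is locally finite. Thus $F$ is $C^\infty$, with $F(x^*)=0$, $F(\tau_k)=p_k$ and $\nabla F(\tau_k)=A_k$. By (11) and (12), $\nabla g(\tau_k)\to0$ and $g(\tau_k)\ge c_1\varepsilon^2$, whereas $g(x^*)=0$. Hence (b) fails. □

**Corollary 5.1** *Let $\mathcal A$ be a nonempty closed set of matrices. For $\varepsilon\ge0$, put*

$$\omega(\varepsilon):=\sup\{\|z'-z\|:\ A\in\mathcal A,\ \|A_P(z')-A_P(z)\|\le\varepsilon\}\in[0,+\infty].$$

*Whenever $\partial F(\tau)\subset\mathcal A$ and $\operatorname{dist}(0,\partial g(\tau))\le\varepsilon$, one has $g(\tau)\le c_2\,\omega(\varepsilon)^2$. The supremum of $g(\tau)-g_{\inf}$ over all such $F$ and $\tau$ is at least $c_1\,\omega(\varepsilon)^2$. In particular, if* (8) *holds, as it does under the sufficient condition of Theorem* 1.2(i)*, then*

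$$g(\tau)\le c_2\kappa^2\operatorname{dist}(0,\partial g(\tau))^2\quad\text{whenever }\partial F(\tau)\subset\mathcal A. \tag{17}$$

*Proof* The upper bound follows from (11) and (12), and the lower bound from (16). Under (8), $\omega(\varepsilon)\le\kappa\varepsilon$. □

*Remark 5.1* We deduce [5, Theorem 1.1]. Suppose that a stationary sequence satisfies its hypotheses and is not minimizing. By (6) and (12), $(d(\tau_k))$ is bounded. Pass to a subsequence along which $g(\tau_k)\to g^*>g_{\inf}$ and $d(\tau_k)$ converges.

If the limit is $0$, then (4) holds with $\mathcal A=\{I\}$. Otherwise (H2), with $g_{\inf}<\mu<g^*$, gives $c,C>0$ such that for large $k$ all pairs $(d(\tau_k),\eta\,d(\tau_k))$, $\eta\in\partial F(\tau_k)$, lie in

$$Y:=\{(d,y):\|d\|\le C,\ \|y\|\le C,\ d^Ty\ge c\}.$$

For $(d,y)\in Y$, the BFGS matrix $I-dd^T/\|d\|^2+yy^T/(d^Ty)$ is positive definite and maps $d$ to $y$. These matrices form a compact set $\mathcal A$ for which (4) holds.

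In both cases, Proposition 3.1(i) and Theorem 1.1 give $g^*=0$, a contradiction.

*Proof of Theorem 1.3* Clearly (a) implies (d). Suppose that $\mathcal A$ is not $P$-regular.

First let $P$ be compact. By Proposition 3.1(iii), $A_P(z)=A_P(z')$ for some $A\in\mathcal A$ and $z\ne z'$. Let $(\tau,p)$ realize $(z,z')$, and put $F(x):=p+A^T(x-\tau)$. Then $\nabla g(\tau)=0$ and $g(\tau)>0$. Since $P$ is compact, VIP$(F,P)$ has a solution by Brouwer's theorem. Hence (d) fails.

Now let $P$ be a polyhedron containing no line. By Theorem 1.2(i), some $A\in\mathcal A$ is not coherently oriented. Put $J:=A^T$. The number $\det A[S]$ is the determinant of the compression of $A$ to $V_S$, so it equals $\det J[S]$. It is $1$ when $S$ is a vertex, and $P$ has vertices. Thus there is a face $T$ of least dimension with $\det J[T]\le0$, and $\dim T\ge1$. As $T$ contains no line, it has a facet $S$, and $\det J[S]>0$.

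Take $\bar x$ in the relative interior of $S$. The tangent cone of $T$ at $\bar x$ is $V_S+\mathbb R_+e$ for a unit vector $e\perp V_S$, and $E_T=E_S+ee^T$. Choose $\bar\nu$ such that $T$ is the set of maximizers of $\bar\nu^Tx$ over $P$, and put $\bar z:=\bar x+\bar\nu$. Write $[s]_+:=\max\{s,0\}$. By Lemma 2.1(iii), for small $h$,

$$\Pi(\bar z+h)=\bar x+E_Sh+[e^Th]_+e,\qquad J_P(\bar z+h)=J_P(\bar z)+J[S]\big(h+[e^Th]_+b\big), \tag{18}$$

where $b:=J[S]^{-1}(J-I)e$. Since $J[T]=J[S](I+be^T)$, we have

$$\rho:=1+e^Tb=\det J[T]/\det J[S]\le0.$$

For small $\varepsilon\ge0$, let

$$F_\varepsilon(x):=Jx-J_P(\bar z)+\varepsilon J[S]e,$$

and let $g_\varepsilon$ be its D-gap function, which is continuously differentiable. Under the correspondence of Sect. 2, a point $\bar z+h$ with $h$ small represents a solution of VIP$(F_\varepsilon,P)$ if and only if

$$h+[e^Th]_+b=-\varepsilon e. \tag{19}$$

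The only solution of (19) with $e^Th\le0$ is $h=-\varepsilon e$. In particular, $\inf g_\varepsilon=0$. The solutions with $e^Th>0$ are

$$h=-\varepsilon e-sb,\qquad s>0,\quad\rho s=-\varepsilon. \tag{20}$$

*Case $\rho<0$.* For small $\varepsilon>0$, equation (19) has exactly two solutions, and both are small. Thus $g_\varepsilon$ has two isolated zeros. Lemma 2.2 gives a stationary sequence that is not minimizing.

*Case $\rho=0$.* Here $e^Tb=-1$ and $J[T]b=0$. Hence $a:=E_Tb\ne0$, and $Ja=a-b$ is orthogonal to $V_T$. Fix a small $s>0$, and put $z^0:=\bar z-sb$ and $x^0:=\Pi(z^0)$. Let $U$ be an open ball about $z^0$ on which (18) holds with $e^Th>0$. On $U$, the map $\Pi$ is affine with linear part $E_T$.

The point $x^0$ solves VIP$(F_0,P)$. Therefore the three points

$$z_\alpha(\tau,F_\varepsilon(\tau)),\qquad z_\beta(\tau,F_\varepsilon(\tau)),\qquad\tau-F_\varepsilon(\tau)$$

equal $z^0$ at $(\tau,\varepsilon)=(x^0,0)$. They lie in $U$ for all $\tau$ in a neighborhood $W$ of $x^0$ and all small $\varepsilon\ge0$. By (20), the zeros of $g_0$ in $W$ lie on the line $x^0+\mathbb Ra$, while $g_\varepsilon>0$ on $W$ for $\varepsilon>0$. Furthermore, $d=E_T(z_\beta-z_\alpha)\in V_T$ and $w=(I-E_T)(z_\beta-z_\alpha)\perp V_T$. Thus

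$$a^T\nabla g_\varepsilon(\tau)=(Ja)^Td+a^Tw=0,\qquad\forall\tau\in W. \tag{21}$$

Let $D\subset W$ be a closed ball of the hyperplane $x^0+a^\perp$, centered at $x^0$ (a single point if $n=1$). The function $g_0$ vanishes at $x^0$ and is positive on the relative boundary of $D$. Since $g_\varepsilon\to g_0$ uniformly on $D$, for small $\varepsilon>0$ the minimum of $g_\varepsilon$ over $D$ is attained at a relative interior point $\tau$. With (21), this gives $\nabla g_\varepsilon(\tau)=0$. But $g_\varepsilon(\tau)>0=\inf g_\varepsilon$, so (d) fails. □

The next proof is a quantitative form of the descent argument familiar in the study of minimizing sequences; compare [6, 15].

*Proof of Theorem 1.4* In case (i), it follows from (6) and (12) that

$$\|\eta_kd(\tau_k)+w(\tau_k)\|\le(1+\|\eta_k\|)\big(g(\tau_k)/c_1\big)^{1/2}\to0.$$

By (11), the sequence is stationary.

In case (ii), let $\xi_k$ be the element of least norm in $\partial g(\tau_k)$, and put $\sigma_k:=g(\tau_k)-g_{\inf}$. We need only consider indices with $\xi_k\ne0$, and for these $\sigma_k>0$. Put

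$$e_k:=\xi_k/\|\xi_k\|,\qquad s_k:=\sqrt{\sigma_k}/(1+L_k).$$

Then $s_k\to0$. Since $\partial g(\tau_k)$ is convex, $e_k^T\xi\ge\|\xi_k\|$ for every $\xi\in\partial g(\tau_k)$.

Let $0<\varepsilon<1$. By the mean value theorem [14, Proposition 2.6.5] and uniform upper semicontinuity, for large $k$ there is $H_k\in\partial F(\tau_k)+\varepsilon\overline B$ with

$$F(\tau_k-s_ke_k)-F(\tau_k)=-s_kH_k^Te_k.$$

If $\Lambda$ is a Lipschitz constant of $\nabla\Gamma$, then Lemma 4.1 gives

$$\begin{aligned}-\sigma_k&\le g(\tau_k-s_ke_k)-g(\tau_k)\\&\le-s_ke_k^T\big(H_kd(\tau_k)+w(\tau_k)\big)+\tfrac\Lambda2s_k^2(1+\|H_k\|^2)\\&\le-s_k\|\xi_k\|+\varepsilon s_k\|d(\tau_k)\|+\Lambda\sigma_k.\end{aligned}$$

Hence

$$\|\xi_k\|\le\varepsilon\|d(\tau_k)\|+(1+\Lambda)(1+L_k)\sqrt{\sigma_k}.$$

The sequence $(d(\tau_k))$ is bounded by (12), and $\varepsilon$ is arbitrary. Therefore $\xi_k\to0$.

For sharpness, take $P=\mathbb R^2$, $\psi=\frac12\|\cdot\|^2$, $F(x)=(x_1x_2,0)$ and $\tau_k=(k,k^{-2})$. Then $\nabla F$ is Lipschitz, and $g(x)=c\,x_1^2x_2^2$ with $c=(\beta-\alpha)/(2\alpha\beta)$. We have $g(\tau_k)\to0$ and $L_k^2g(\tau_k)\to c$, but $\partial g/\partial x_2$ equals $2c$ at every $\tau_k$. □

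We close with three examples. In the first and third, put

$$M:=\begin{pmatrix}-1&3\\0&-1\end{pmatrix}.$$

*Example 5.1* Let $P$ be the triangle with vertices $(0,0)$, $(1,1)$, $(2,3)$. On the edge vectors $(1,1)$, $(1,2)$, $(2,3)$, the form $d^TMd$ takes the values $1,1,5$. Also $\det M=1$. Thus all matrices in a small closed ball $\mathcal A$ about $M$ are coherently oriented on $P$, and (a) and (17) hold for $\mathcal A$. Yet both eigenvalues and both diagonal entries of $M$ equal $-1$.

For instance, take $\psi=\frac12\|\cdot\|^2$ and $F(x)=M^T(x-x^*)$, with $x^*$ interior to $P$. Near $x^*$ one has $d(\tau)=(\alpha^{-1}-\beta^{-1})F(\tau)$, so $d(\tau)^TMd(\tau)$ takes negative values. The positivity condition of [7] therefore fails.

*Example 5.2* Let $P=\mathbb R^n_+$, and let $M_0$ have positive principal minors. The unbounded set

$$\mathcal A=\{M_0+D:D\text{ is nonnegative and diagonal}\}$$

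is $P$-regular. Indeed, by the standard characterization of such matrices [16], there is $\lambda>0$ with $\max_id_i(M_0d)_i\ge\lambda\|d\|^2$ for all $d$. In (6) we have $d_iw_i\ge0$ for every $i$. Hence $\xi:=(M_0+D)d+w$ satisfies

$$\lambda\|d\|\le\|\xi\|,\qquad\|w\|\le\|Dd+w\|\le\|\xi\|+\|M_0\|\|d\|,$$

which gives (8).

In contrast, on $\mathbb R^2_+$ consider $A_k=\begin{pmatrix}1&-k\\k&1\end{pmatrix}$, $k=1,2,\dots$. These matrices satisfy $d^TA_kd=\|d\|^2$. For $S=\mathbb R_+\times\{0\}$, however, $\|A_k[S]^{-1}\|\ge k$. By Theorem 1.2(i), they do not form a regular set. Thus uniform positive definiteness is not sufficient when the Jacobians are unbounded.

*Example 5.3* We show that unique solvability of the linearized problems cannot replace (R1). For $u\in\mathbb R^2$ near $0$, put

$$h(u):=\tfrac12\|u\|^2-\tfrac13u_1u_2^3,\qquad f:=\sqrt{1+2h}-1.$$

Then $\nabla h=(1+f)\nabla f$, $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$. Let $e_1:=(1,1)$ and $e_2:=(1,2)$, and define

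$$Q:=\{ae_1+be_2:|a|,|b|\le r\},\qquad P:=\{(u,v):u\in Q,\ f(u)\le v\le1\},\qquad A:=\begin{pmatrix}M&0\\0&1\end{pmatrix}.$$

For small $r>0$, the function $f$ is convex and less than $1$ near $Q$. Thus $P\subset\mathbb R^3$ is compact and convex, with nonempty interior.

*The map $A_P$ is not injective.* For small $u=(u_1,0)$, the vector $\nu=(1+f(u))(\nabla f(u),-1)$ is normal to $P$ at $x=(u,f(u))$, and

$$A_P(x+\nu)=(Mu+\nabla h(u),-1)=(0,0,-1).$$

By the proof of Theorem 1.3, there is $q$ for which the D-gap function of $F(x)=A^Tx+q$ has a stationary point that is not a solution.

*If $r$ is small, then* VIP$(A^Tx+q,P)$ *has exactly one solution for every $q$.* Existence follows from compactness. Write $q=(q_0,t)$. At a solution $(u,v)$, the Karush–Kuhn–Tucker conditions show that $v$ is the projection of $-t$ onto $[f(u),1]$, and that the multiplier of the constraint $f(u)\le v$ is $[f(u)+t]_+$. Hence $u$ solves VIP$(\Phi,Q)$, where

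$$\Phi(u):=q_0+M^Tu+[f(u)+t]_+\nabla f(u).$$

It suffices to prove uniqueness for this planar problem. We eliminate one variable, in the spirit of Gale and Nikaido [16].

Put $s:=t-1$. On the sets $\{f+t\le0\}$ and $\{f+t\ge0\}$, the map $\Phi$ agrees with smooth maps whose Jacobians are, respectively,

$$H=M^T\qquad\text{and}\qquad H=M^T+(f+t)\nabla^2f+\nabla f\nabla f^T=M^T+\nabla^2h+s\nabla^2f.$$

Write $H_{ij}:=e_i^THe_j$. On the respective sets, $H_{ii}\ge e_i^TMe_i=1$. The first Jacobian has determinant $1$. For the second, we use $\partial_{12}f=O(\|u\||u_2|)$ to obtain

$$\begin{aligned}\det H&=s\,\partial_{11}f\,(s\,\partial_{22}f-2u_1u_2)-(s\,\partial_{12}f-u_2^2)(3+s\,\partial_{12}f-u_2^2)\\&=s^2+3u_2^2+O(\|u\|)(s^2+u_2^2),\end{aligned}$$

uniformly in $s\in\mathbb R$. We fix $r$ so small that this determinant is at least $\frac12(s^2+u_2^2)$ on $Q$ for all $s$.

For $|b|\le r$, the function $a\mapsto e_1^T\Phi(ae_1+be_2)$ is strongly increasing with modulus $1$. Its variational inequality on $[-r,r]$ therefore has a unique solution $a(b)$, which is Lipschitz in $b$. Put $u(b):=a(b)e_1+be_2$ and $\theta(b):=e_2^T\Phi(u(b))$. The solutions of VIP$(\Phi,Q)$ are the points $u(b)$ for which $b$ solves VIP$(\theta,[-r,r])$. We show that the Lipschitz function $\theta$ is strictly increasing.

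For almost every $b$, we have $(\Phi\circ u)'(b)=Hu'(b)$, where $H$ is the Jacobian associated with one of the two sets containing $u(b)$. Consider such a $b\in(-r,r)$. If $|a(b)|=r$, then $a'(b)=0$ and $\theta'(b)=H_{22}\ge1$. If $|a(b)|<r$, then $H_{11}a'(b)+H_{12}=0$. Since $\det(e_1,e_2)=1$, it follows that

$$\theta'(b)=\det H/H_{11}\ge0.$$

Equality forces $s=0$, $u_2(b)=0$ and $H=\begin{pmatrix}0&0\\3&0\end{pmatrix}$. In that case $a'(b)=-1$ and $u_2'(b)=a'(b)+2=1$, so $b$ is an isolated zero of $u_2(\cdot)$. There are at most countably many such points. Thus $\theta'>0$ almost everywhere, which proves uniqueness.

In particular, by Proposition 3.1(iii), $A^T$ is $P$-regular although $A$ is not.
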